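# Branching in branch-and-price: tree bounds independent of the number of subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a problem with $R$ identical subsystems in $n$ binary variables, Vanderbeck's generic branching scheme keeps the pricing oracle of the root node and builds a tree of depth at most $nR$ with at most $2^{nR}$ leaves. When $R$ is encoded in binary, these bounds are exponential and doubly exponential in the input size. We present a scheme that uses the same oracle and has depth at most $\Gamma$ and at most $2^\Gamma$ leaves, where $\Gamma\le\min\{nR,(\frac12+o(1))n^2\log_2 n\}$, whatever the linking constraints. A pricing round takes $O(\min\{R,n\log n\})$ oracle calls, each node can be processed in oracle-polynomial time, and each branching cuts off the current fractional solution. The scheme discards dominated integer solutions and, for large $R$, ends with general disjunctions on the multiplicities of fixed columns. It extends to bounded pure integer subproblems, and gives a tree for cutting stock whose depth bound is polynomial and independent of the demands. We also show that the exponent $\Gamma$ is optimal up to a constant factor among deterministic schemes that make subexponentially many oracle calls along each path and do not share oracle answers between branches.

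**Keywords** Integer programming · Dantzig–Wolfe reformulation · Branch-and-price · High multiplicity

**Mathematics Subject Classification** 90C10 · 90C57 · 90C60

## 1 Introduction

When an integer program has $R$ identical subsystems, its Dantzig–Wolfe reformulation records only how often each subsystem solution is used. This aggregation removes symmetry, but it complicates branching. The variables of an individual subsystem are no longer available, and constraints on the master variables tend to alter the pricing problem.

The rule of Ryan and Foster [17] and its generalization in [19] accept such alterations. Villeneuve et al. [21] avoid them by distinguishing the subsystems, which brings symmetry back. Vanderbeck [20] resolved both difficulties by branching on nested classes of columns defined by component bounds. His scheme needs only a pricing oracle that accepts bounds on the variables. For subsystems with $n$ binary variables, he proved that the tree has depth at most $nR$ and at most $2^{nR}$ leaves, and that a feasible node has at most $R$ non-redundant branching constraints, each with its own pricing problem [20, Propositions 6 and 7]. We know of no better guarantee for a generic scheme that keeps the oracle. See [5] for a recent account of branch-and-price.

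The weak point of these bounds is their dependence on $R$, which occupies only $\log R$ bits of the input. A footnote in [20, Sect. 12] raises this issue for cutting stock. It points to the sparse solutions of Eisenbrand and Shmonin [7] and suggests recovering polynomial depth through another formulation, in which a column carries its own multiplicity. For the usual formulation it offers only an experimental expectation.

We show that the dependence on $R$ can be removed altogether, with the usual formulation and the original oracle. For binary subsystems the guarantees compare as follows. All logarithms are to base 2.

| | Scheme of [20] | This paper |
|---|---|---|
| Depth | $nR$ | $\Gamma\le\min\{nR,\ (\frac12+o(1))n^2\log n\}$ |
| Leaves | $2^{nR}$ | $2^\Gamma$ |
| Classes to price | $R$ | $\min\{R,\ (\frac12+o(1))n\log n\}$ |
| Successors of a node | $n+1$, may overlap | $2\Gamma+1$, disjoint |

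The bounds do not depend on the number of linking constraints or on their coefficients. They also hold in a form that covers bounded general integer variables, for which [20] gives no bound. There are two costs besides the larger number of successors. The scheme retains an optimal solution rather than every integer solution. And when $R$ is large, its last stage branches on integer combinations of master variables; all columns are fixed by then, so pricing is unaffected.

A second result shows that this is the right order of magnitude for *local* schemes, in which a node uses only the oracle answers obtained on its own path. If such a scheme makes $2^{o(n)}$ calls per path, it needs $2^{\Omega(n\min\{R,\,n\log n\})}$ leaves on some binary instance. Thus the exponent $nR$ of [20] has the correct order until $R$ reaches about $n\log n$, and need not grow after that.

The upper bound combines known tools. Support bounds are due to [7] and [3], and the bound on a product of multiplicities that we use is due to Aliev, Averkov, Jones and Oertel [2]. The last stage is the method of Lenstra [15] with the rounding of Babai [4]. Choosing a support and then solving an integer program in few variables is a familiar strategy, and there are many exact algorithms for related problems; see [6,12,13] and the references there. Those algorithms start from an explicit description of the columns or of the subproblem, and we do not claim to improve their running times. Our contribution is a branching scheme with the above guarantees that accesses the subproblem only through pricing, together with the lower bound.

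Section 2 fixes the notation and Section 3 outlines the scheme. Section 4 describes the solutions that are retained. Sections 5 and 6 define the branching steps. Section 7 treats separation and bounds the tree, and Section 8 treats pricing and dual bounds. The lower bound is proved in Section 9, and Section 10 specializes the results to cutting stock.

## 2 The aggregated master program

We consider a bounded pure integer subproblem. After a translation, its solution set satisfies
$$X\subseteq\Omega=\{0,\dots,U\}^n,\qquad U=2^b-1 .$$
A column $x\in X$ is thus described by $B=nb$ bits. The binary case is $b=1$, $B=n$. Given an integer matrix $A$ with $m$ rows, integer vectors $a$ and $c$, and an integer $R\ge1$, the master program is
$$[\mathrm M]\qquad \min\Big\{\sum_{x\in X}cx\,\nu_x:\ \sum_{x\in X}Ax\,\nu_x\ge a,\ \ \sum_{x\in X}\nu_x=R,\ \ \nu\in\mathbb N^X\Big\}.$$
The cost and the linking constraints depend only on the *aggregate* $y(\nu)=\sum_x x\,\nu_x$. For $C\subseteq\Omega$ we write $\nu(C)=\sum_{x\in X\cap C}\nu_x$. The *region* of a node is the feasible set of the LP relaxation of [M] under the branching constraints of that node.

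The set $X$ is accessed only through the *oracle* assumed in [20]. Given a rational vector $\gamma$ and integer bounds $l,u$, the oracle returns an optimal solution of
$$\min\{\gamma x:\ x\in X,\ l\le x\le u\} \tag{1}$$
or reports that there is none. "Polynomial" means polynomial in $n$, $b$, $\log R$ and the encoding length of $(A,a,c)$. In "oracle-polynomial" time, a call to (1) counts as one operation.

## 3 Overview of the scheme

Let $d=n+1$, and let $s$ be the largest integer $k\ge1$ such that
$$k\le d\log\big(2U\sqrt k\big). \tag{2}$$
Define
$$\sigma=\min\{R,s\},\qquad E=s(\lceil\log s\rceil+3)+d^2,\qquad \Gamma=B\sigma+\min\{R-\sigma,\,E\}. \tag{3}$$
The main result, Proposition 3, is that the tree has depth at most $\Gamma$ and at most $2^\Gamma$ leaves.

**Observation 1** *We have $s\ge d$ and $\Gamma\le\min\{BR,\ Bs+E\}$. As $n\to\infty$, uniformly in $b$ and $R$,*
$$s=(1+o(1))\,n\big(b+\tfrac12\log n\big),\qquad \Gamma=(1+o(1))\,B\sigma .$$

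*Proof* Let $\lambda=\log(2U\sqrt d)\ge1$. The integer $\lfloor d\lambda\rfloor\ge d$ satisfies (2), so $s\ge\lfloor d\lambda\rfloor$. The ratio $t=s/d$ satisfies $t\le\lambda+\frac12\log t$. This gives first $t\le2\lambda$ and then $t\le\lambda+\frac12\log(2\lambda)$. As $\lambda=b+\frac12\log n+O(1)$, the estimate of $s$ follows, and it implies $E=o(Bs)$. The remaining claims follow from (3). □

For instance, $n=50$ and $b=1$ give $s=254$ and $\Gamma\le18\,095$ for every $R$.

The scheme is built from *elementary steps*. A step gives a node at most three *children*, whose regions are pairwise disjoint subsets of its own region. The first steps locate the columns in use, by asking which halves of a box contain such a column. They do not ask how often a box is used, and this is why their number does not grow with $R$. The later steps determine the multiplicities. We may assume that all but $d$ of these are small, and find them by direct search. The others are handled by lattice branching in dimension at most $n$.

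A single step need not cut off the current fractional solution. A branching therefore consists of a chain of steps, continued until that solution is lost.

## 4 Solutions that must be preserved

**Definition 1** Let $\nu$ be an integer solution of [M] with positive entries $v_1\ge\dots\ge v_K$. We call $\nu$ *sparse* if $K\le\sigma$ and $\prod_{k>d}v_k\le2^s$.

The next lemma is a consequence of [2, Theorem 7]. We include its short geometric proof for completeness. It uses Vaaler's theorem [18]: the section of $(-1,1)^K$ by a $j$-dimensional linear subspace has $j$-dimensional volume at least $2^j$.

**Lemma 1** *For every integer solution of* [M] *there is a sparse solution with the same aggregate. In particular, if* [M] *is feasible, it has a sparse optimal solution.*

*Proof* Among the solutions with the given aggregate, take one that maximizes $\sum_x\nu_x^2$. Let $x^1,\dots,x^K$ be its columns, with multiplicities $v_1\ge\dots\ge v_K\ge1$. Clearly $K\le R$, and we may assume $K>d$.

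Let $\rho\le d$ be the rank of the matrix with columns $(1,x^k)$, and let $V\subseteq\mathbb R^K$ be its kernel. The determinant of the lattice $V\cap\mathbb Z^K$ is at most the product of the norms of $\rho$ independent rows, hence at most $(U\sqrt K)^d$.

This lattice has no nonzero vector $z$ with $|z_k|\le v_k$ for all $k$. Otherwise $v+z$ and $v-z$ would be solutions with the same aggregate, and one of them would have a larger sum of squares. So, with $D=\operatorname{diag}(v_k+1)$, the convex set $V\cap D(-1,1)^K$ contains no nonzero lattice point.

This set is the image under $D$ of a central section of the cube. The map $D$ multiplies $(K-\rho)$-dimensional volumes by at least the product of its $K-\rho$ smallest diagonal entries. By Vaaler's theorem, the volume of the set is at least $2^{K-\rho}\prod_{k>\rho}(v_k+1)$. Minkowski's convex body theorem now gives
$$2^{K-d}\le\prod_{k>d}(v_k+1)\le(U\sqrt K)^d .$$
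Hence $K$ satisfies (2), and $K\le s$. Since $s+1$ violates (2), we also have $d\log(U\sqrt K)<s+1-d\le s$. □

## 5 Branching on the support

A *box* is a set obtained from $\Omega$ by repeatedly halving the range of a component. It is defined by component bounds and has $2^j$ points for some $0\le j\le B$. In the first stage, a node is given by disjoint boxes $C_1,\dots,C_K$, with $1\le K\le\sigma$, and by the constraints
$$\nu(C_k)\ge1\quad(k=1,\dots,K),\qquad \nu_x=0\quad(x\notin C_1\cup\dots\cup C_K). \tag{4}$$
The root has the single box $\Omega$.

**Definition 2** A *support step* selects a box $C$ of the node that has more than one point. It divides $C$ into halves $C'$ and $C''$ along a component that is not yet fixed. The children are obtained by replacing $C$

1. by $C'$;
2. by $C''$;
3. by both $C'$ and $C''$, provided that $K<\sigma$.

The box and the component may be chosen freely, for example by branching priorities. The stage ends when every box is a single point.

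The regions of the children are disjoint, since they differ in which of $\nu(C')$ and $\nu(C'')$ vanish. Every sparse solution of the node belongs to a child. Indeed, if it uses both halves, it has at least $K+1$ distinct columns, so $K<\sigma$ and the third child exists.

**Lemma 2** *A node with $K$ boxes is reached after at most $(B-1)K+1$ support steps. Distinct nodes at which the stage ends have distinct sets of points.*

*Proof* The boxes that occur on a path are pairwise nested or disjoint, and each is halved at most once. A step retains at least one half, so every halved box strictly contains a current box. A current box is strictly contained in at most $B-1$ halved boxes other than $\Omega$. This proves the first claim.

For the second, consider the step at which the paths to two nodes separate. According to the child taken, the final set of points meets only $C'$, only $C''$, or both. □

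## 6 Branching on the multiplicities

Suppose now that the boxes are points $x^1,\dots,x^K$. If one of them is not in $X$, the region is empty. Otherwise the master has $K$ explicit variables $v_k=\nu_{x^k}\ge1$ with $\sum_kv_k=R$. How they are determined depends on which term attains the minimum in (3).

**The case $R-\sigma\le E$.** Start with lower bounds $L_k=1$ and with $j=1$. While $j<K$ and $\sum_kL_k<R$, branch on
$$v_j=L_j\qquad\text{or}\qquad v_j\ge L_j+1 .$$
Increase $j$ by one in the first child, and $L_j$ by one in the second. Each step decreases $(K-j)+(R-\sum_kL_k)$ by one, so a path has at most $R-1$ such steps. At the end, the branching constraints and the equation $\sum_kv_k=R$ determine a single positive integer vector. Different paths give different vectors, so there are at most $\binom{R-1}{K-1}$ final nodes.

**The case $R-\sigma>E$.** If $K>d$, we first fix the $K-d$ smallest multiplicities. To identify them, run merge sort on $v_1,\dots,v_K$, implementing each comparison as a step
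$$v_i\ge v_j\qquad\text{or}\qquad v_i\le v_j-1 .$$
After at most $s\lceil\log s\rceil$ steps, and after renumbering, the constraints imply $v_1\ge\dots\ge v_K$.

Then treat $k=d+1,\dots,K$ in turn. Starting from $L_k=1$, branch on
$$v_k\le2L_k-1\qquad\text{or}\qquad v_k\ge2L_k . \tag{5}$$
In the second child, double $L_k$ and repeat. In the first child, reached after $j$ doublings, $v_k$ has $2^j$ possible integer values, and we fix it by $j$ bisection steps. The second child of (5) is omitted if the path already contains $s$ doublings, counted over all $k$.

A sparse solution requires $\sum_{k>d}\lfloor\log v_k\rfloor\le s$ doublings, so it is never lost. A path contains at most $s$ doublings, $s$ bisections and $s$ first alternatives of (5), hence at most $3s$ of these steps.

Whether or not $K>d$, the region now has the form
$$P=\{v\in H:\ Fv\ge f\},\qquad H=\{v\in\mathbb R^K:\ w^iv=\beta_i,\ \ i=1,\dots,K-e\}. \tag{6}$$
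All data are integer, the $w^i$ are linearly independent, and $e=\dim H\le n$. The equations are $\sum_kv_k=R$ and those that fix the small multiplicities. The inequalities include $v\ge\mathbf 1$. Let $\bar c=(cx^k)_k$, and let $\mu\ge1$ bound the Euclidean norms of $\bar c$ and of the rows of $F$.

The following lemma is the dichotomy of Lenstra and Babai [15,4]. We add a norm bound that keeps the coefficients polynomial when the lemma is applied repeatedly. A general technique for controlling such growth is due to Frank and Tardos [10].

**Lemma 3** *Let $P$ be a nonempty set of the form* (6)*, where $e\ge1$ and $H$ contains an integer point. In time polynomial in the encoding length of* (6)*, one can find either an integer point of $P$, or a vector $w\in\mathbb Z^K$, not constant on $H$, such that the interval $\{wv:v\in P\}$ contains at most $4^e$ integers and*
$$\|w\|\le4^e\mu+\tfrac12\sum_i\|w^i\|. \tag{7}$$

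*Proof* Let $P^+=\{v\in H:Fv\ge f-\frac12\mathbf 1\}$. This polytope has the same integer points as $P$. It contains a ball of $H$ of radius $1/(2\mu)$ around any point of $P$. Let $H_0$ be the linear space parallel to $H$. Using the Hermite normal form, compute an integer point of $H$ and a basis of $\Lambda=H_0\cap\mathbb Z^K$.

By ellipsoidal rounding [11, Theorem 4.6.1], we can compute a point $p\in H$ and an inner product on $H_0$, with norm $|\cdot|$, such that
$$\{v\in H:|v-p|\le1\}\subseteq P^+\subseteq\{v\in H:|v-p|\le(e+1)\sqrt e\}.$$
Compute an LLL-reduced basis $g_1,\dots,g_e$ of $\Lambda$ for this inner product [14]. Its Gram–Schmidt vectors satisfy $|g_i^*|^2\le2^{e-i}|g_e^*|^2$. Rounding successively along $g_e^*,\dots,g_1^*$ gives an integer point $z\in H$ with
$$|z-p|^2\le\tfrac14\sum_i|g_i^*|^2\le2^{e-2}|g_e^*|^2 .$$
If $z\in P^+$, return $z$.

Otherwise $|z-p|>1$, so $|g_e^*|>2^{1-e/2}$. Let $\varphi(g)$ be the coefficient of $g_e$ in $g\in H_0$. Then $|\varphi(g)|\le|g|/|g_e^*|$. Hence, for $v,v'\in P^+$,
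$$|\varphi(v-v')|\le(e+1)\sqrt e\,2^{e/2}\le4^e-1. \tag{8}$$
A basis of $\Lambda$ extends to a basis of $\mathbb Z^K$. So $\varphi$ is the restriction to $H_0$ of an integer vector $w$, which can be found by solving linear Diophantine equations. By (8), the interval of $w$ on $P$ contains at most $4^e$ integers.

Write $w=w'+\sum_i\alpha_iw^i$ with $w'\in H_0$. Subtracting integer multiples of the $w^i$, we may assume $|\alpha_i|\le\frac12$. Applying (8) to the ball inside $P^+$ gives $\|w'\|\le4^e\mu$, and (7) follows. □

A *lattice round* at a node (6) proceeds as follows. If $P$ is empty or $H$ has no integer point, the node is closed by a step with no children. Otherwise, if $e=0$, the region is one integer point and no step is needed.

For $e\ge1$ and an integer $\tau$, let $P_\tau=\{v\in P:\bar cv\le\tau\}$. Say that $\tau$ *succeeds* if $P_\tau\neq\emptyset$ and the algorithm of Lemma 3 returns a point of $P_\tau$. Otherwise $\tau$ *fails*. Let $\tau_0=\lceil\max_P\bar cv\rceil$.

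- If $\tau_0$ fails, take $\tau=\tau_0$, so that $P_\tau=P$.
- If $\tau_0$ succeeds, bisect between the failing value $\lceil\min_P\bar cv\rceil-1$ and $\tau_0$, always keeping a failing lower end and a succeeding upper end. This needs no monotonicity, and ends with a failing $\tau$ such that $\tau+1$ succeeds. *Record* the point found for $\tau+1$ as a feasible solution of [M].

Any integer point of $P\setminus P_\tau$ costs at least $\tau+1$, so it is no better than the recorded solution. If $P_\tau$ is empty, the node gets no children. Otherwise Lemma 3 has supplied a vector $w$ for $P_\tau$. If its interval contains no integer, the node again gets no children. In the remaining case, let $\alpha$ and $\alpha'$ be the least and greatest integers in the interval, and create one child by adding
$$\bar cv\le\tau,\qquad \alpha\le wv\le\alpha' .$$
At most $2e$ bisection steps then fix the value of $wv$. The resulting equation is added to $H$, and the bounds on $wv$, now redundant, are deleted. The region again has the form (6), with the same $\mu$ and with $e$ decreased by one. A new round begins.

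The rounds contribute at most $\sum_{e=1}^n(2e+1)<d^2$ to the length of a path. By (7), a round increases $\sum_i\|w^i\|$ by at most a factor $\frac32$ and an additive term $4^n\mu$. This sum is initially at most $2K$, and there are at most $n$ rounds. Moreover $|wv|\le R\|w\|$ on $P$. All constraints therefore have polynomial encoding length, and each step takes polynomial time.

We collect what has been shown.

**Proposition 1** *The elementary steps have the following properties.*

(i) *The children of a node have pairwise disjoint regions, contained in the region of the node.*

(ii) *A sparse solution in the region of a node at which a step is taken belongs to a child, or is no better than a solution recorded in that step.*

(iii) *If no step is defined at a node, its region is empty or is a single integer point.*

(iv) *If $R-\sigma>E$, the subtree below a node that ends the support stage has depth at most $E$, and its nodes have at most two children.*

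## 7 Separation of a fractional solution and size of the tree

As usual, a node is fathomed if its region is empty, if its LP solution is integer, or if its bound is no better than the incumbent. Otherwise we branch as follows. Merging a chain of disjunctions into one branching is the device used in [20, Sect. 5].

**Definition 3** Let $\tilde\nu$ be the fractional LP solution at a node $N$. Take an elementary step at $N$. If a child contains $\tilde\nu$, take a step at that child, and continue until no child contains $\tilde\nu$. The *successors* of $N$ are all the children created in this process that do not contain $\tilde\nu$.

By Proposition 1(i), at most one child contains $\tilde\nu$ each time. By (iii), a further step is then available. No LP has to be reoptimized along the chain, since $\tilde\nu$ remains optimal wherever it is feasible.

*Example 1* Let $X=\{x\in\{0,1\}^3:x_1+x_2+x_3\le2\}$ and $R=2$, and require $y=(1,1,1)$. Let $\tilde\nu$ give weight $\frac12$ to each of $110$, $101$, $011$ and $000$. Halving $\Omega$ on $x_1$ leaves $\tilde\nu$ in the third child, whose boxes are $1{*}{*}$ and $0{*}{*}$. Now halve $1{*}{*}$ on $x_2$. As $K=\sigma=2$, there are two children, and neither contains $\tilde\nu$. The root thus has four successors:
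$$\{1{*}{*}\},\qquad\{0{*}{*}\},\qquad\{11{*},\,0{*}{*}\},\qquad\{10{*},\,0{*}{*}\}.$$
The first two are infeasible. □

**Lemma 4** *Any tree of elementary steps has depth at most $\Gamma$ and at most $2^\Gamma$ leaves.*

*Proof* Extending the tree decreases neither quantity. We may therefore assume that the support stage is completed on every path, including those with empty regions. By Lemma 2, at most $\binom{2^B}{K}$ nodes end this stage with $K$ points.

Suppose that $R-\sigma\le E$. A path has length at most
$$(B-1)K+1+(R-1)\le(B-1)\sigma+R=\Gamma .$$
Since $K!\ge2^{K-1}$, we have $\binom{2^B}{K}\le2^{(B-1)K+1}$. The number of leaves is therefore at most
$$\sum_{K=1}^{\sigma}\binom{2^B}{K}\binom{R-1}{K-1}\le2^{(B-1)\sigma+1}\,2^{R-1}=2^\Gamma .$$

Suppose that $R-\sigma>E$. The support stage has depth at most $B\sigma$. It ends in at most $2^{B\sigma}$ nodes, since every nonempty set of at most $\sigma$ points is the set of entries of a sequence in $\Omega^\sigma$. By Proposition 1(iv), the remaining steps add at most $E$ to the depth and multiply the number of leaves by at most $2^E$. □

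**Proposition 2** *A node has at most $2\Gamma+1$ successors. Their regions are pairwise disjoint, and none contains the fractional solution of the node. The scheme finds an optimal solution of* [M] *or proves that there is none.*

*Proof* By Lemma 4, a chain has at most $\Gamma$ steps that create children. The last of these contributes at most three successors and each of the others at most two. Disjointness follows from Proposition 1(i), and $\tilde\nu$ is excluded by definition.

All solutions found are feasible. If [M] is feasible, take a sparse optimal solution, which exists by Lemma 1, and follow it down the finite tree. By Proposition 1(ii), either a solution of no greater cost is recorded on the way, or we reach a node that contains it and is fathomed by integrality or by bound. In each case an optimal solution has been found. □

**Proposition 3** *Let $X\subseteq\{0,\dots,2^b-1\}^n$ be given by the oracle* (1)*. For all data $(A,a,c,R)$, all choices in the support steps and every order of processing the nodes, the branch-and-price tree has depth at most $\Gamma$ and at most $2^\Gamma$ leaves, where*
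$$\Gamma\le\min\Big\{nbR,\ (1+o(1))\,n^2b\big(b+\tfrac12\log n\big)\Big\}.$$
*In particular, $\Gamma\le\min\{nR,(\frac12+o(1))n^2\log n\}$ for binary subsystems.*

*Proof* The steps taken during the search form a tree of elementary steps. In that tree, the successors of a node are proper descendants of it, and none is a descendant of another. Hence paths of the branch-and-price tree are no longer than elementary paths, and its leaves are the roots of disjoint elementary subtrees. Apply Lemma 4 and Observation 1. □

Lattice branching serves only to remove the last dependence on $R$. A simpler variant fixes each $v_k$ by bisection on $\{1,\dots,R\}$ after the support stage. The same proof gives the following.

**Observation 2** *The variant branches only by bounding the values $\nu(C)$ of boxes. Its tree has depth at most $\Gamma'=\sigma(B+\lceil\log R\rceil)$, which is polynomial in the input size, and at most $2^{\Gamma'}$ leaves.*

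## 8 Pricing and dual bounds after branching

Consider a node (4), and let $X^k=X\cap C_k$. For multipliers $\pi\ge0$ on the linking constraints, define
$$\zeta^k(\pi)=\min\{(c-\pi A)x:\ x\in X^k\},\qquad k=1,\dots,K .$$
Each of these problems is an instance of (1). If some $X^k$ is empty, the node is infeasible. Otherwise the branching constraints are convexified together with the subproblem, as they are in [20, Proposition 9].

**Proposition 4** *At every node, a pricing round takes at most $\sigma$ oracle calls. The node can be solved and separated in oracle-polynomial time, if the choices in the support steps are made in polynomial time. At a node* (4) *with all $X^k$ nonempty, the LP value is*
$$\min\Big\{cy:\ Ay\ge a,\ \ y\in\sum_{k=1}^K\operatorname{conv}X^k+(R-K)\operatorname{conv}\bigcup_{k=1}^KX^k\Big\}, \tag{9}$$
*and it equals the supremum over $\pi\ge0$ of the Lagrangian bounds*
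$$\theta(\pi)=\pi a+\sum_{k=1}^K\zeta^k(\pi)+(R-K)\min_k\zeta^k(\pi).$$

*Proof* The LP at a node (4) has $m+K+1$ rows. The dual variables of the convexity and branching constraints contribute the same amount to the reduced cost of every column of $X^k$. So $K\le\sigma$ calls solve the pricing problem, which is the separation problem of the dual LP. The ellipsoid method then finds an optimal primal solution of polynomial size, or proves infeasibility, in oracle-polynomial time [11, Chap. 6]. After the support stage, $K$ calls check that the points belong to $X$, and the LP is explicit. Separation takes at most $\Gamma+1$ steps of polynomial time.

A nonnegative vector of total weight $R$ satisfies (4) if and only if it is the sum of a vector of weight one on each $X^k$ and a vector of weight $R-K$ on their union, all nonnegative. This gives (9). Dualizing $Ay\ge a$ gives $\theta(\pi)$, and LP duality gives the last claim. □

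## 9 A lower bound for local schemes

A lower bound on the tree must limit what a node can learn, because $2^B$ oracle calls reveal $X$ entirely. We limit the number of calls on a path and the exchange of information between paths. The model is similar in spirit to the backtracking model of [1].

**Definition 4** Consider a deterministic tree search that receives $(n,b,R,A,a,c)$ and an oracle for $X$. In processing a node, it makes oracle calls, may report solutions, and creates any number of successors. It is *local* if the following holds as long as no solution has been reported: every node created is eventually processed, and its processing depends only on the data, its position in the tree, and the answers received at that node and its ancestors.

It is *correct* if, for every $X$ and every oracle for $X$, it terminates, reports only feasible solutions, and reports one whenever one exists.

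The definition does not restrict the computation at a node, the form of the disjunctions, the order of the nodes, or the use of an incumbent. It covers the scheme of [20] and the present one when each node starts only from information inherited from its ancestors. It excludes decisions influenced by a column pool shared between branches.

**Proposition 5** *Fix $0<\varepsilon<\frac13$. For all sufficiently large $n$ and all $b,R\ge1$, there are data $(A,a,c)$, of encoding length polynomial in $B$, with the following property. Suppose that a correct local scheme makes at most $Q=2^{\varepsilon B}$ oracle calls along each path when run on these data. Then there are a set $X\subseteq\Omega$ and an oracle for it such that* [M] *is infeasible and the tree has at least*
$$2^{(1-3\varepsilon)Br}\ \text{ leaves},\qquad\text{where } r=\min\{R,\lfloor\varepsilon s/7\rfloor\}.$$

The instances will require one column of each of $r$ types. These columns are hidden among unusable ones, which the oracle almost always returns instead. We first construct tags for the types, by a variant of the coin-weighing argument of Erdős and Rényi [9].

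**Lemma 5** *For all sufficiently large $h$, all $b\ge1$ and all $1\le r\le h(b+\frac12\log h)/6$, there are $t^1,\dots,t^r\in\{0,\dots,U\}^h$ such that $\kappa=\mathbf 1$ is the only solution in $\mathbb N^r$ of*
$$\sum_j\kappa_j=r,\qquad\sum_j\kappa_jt^j=\sum_jt^j .$$

*Proof* Choose all entries independently and uniformly. Fix $\kappa\neq\mathbf 1$ with sum $r$, and let $z=\kappa-\mathbf 1$ have $k$ nonzero entries. A given coordinate of $\sum_jz_jt^j$ vanishes with probability at most $2^{-b}$, as one sees by conditioning on all but one relevant entry.

It also vanishes with probability at most $k^{-1/2}$. To see this, condition on all but the lowest bit of each entry. By [8], at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt k$ subsets of $k$ nonzero numbers have a prescribed sum.

Let $\lambda=\max\{b,\frac14\log h\}$. Then $b+\frac12\log h\le3\lambda$, so $2r\le\lambda h$. There are at most $\binom{2r-1}{r}\le2^{2r-1}$ vectors $z$. Those with $k\ge\sqrt h$ therefore have total failure probability at most $2^{2r-1-\lambda h}\le\frac12$.

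A nonzero entry of $z$ has $r$ possible positions and at most $r$ possible values. The vectors with $k<\sqrt h$ thus contribute at most $(r^2+1)^{\sqrt h}\,2^{-bh}$. As $r\le bh^2$, this tends to zero with $h$, uniformly in $b$. □

Let $h=\lceil\varepsilon n\rceil$ and $n'=n-h-1$. By Observation 1, for large $n$ the value $r$ of Proposition 5 meets the hypothesis of Lemma 5. Fix the tags $t^j$ and a prime $q$ with
$$\max\{r,2n\}<q\le2\max\{r,2n\}.$$
For $\xi\in\{0,\dots,U\}^{n'}$, let $\ell(\xi)=\sum_{i=1}^{n'}i\,\xi_i$. Let $\beta$ be a most frequent value of $\ell$, and let $Y=\{\xi:\ell(\xi)=\beta\}$. Since $\ell$ takes at most $2^bn^2$ values,
$$\log|Y|\ge(1-\varepsilon-o(1))B. \tag{10}$$

A vector $(1,t^j,\xi)\in\Omega$ has *type* $j$. It is a *candidate* if $\xi\in Y$, and a *decoy* if $\ell(\xi)\equiv\beta+1\pmod q$. Let $X_0$ consist of the zero vector and all decoys. We use only sets $X=X_0\cup T$, where $T$ is a set of candidates. Take $c=0$, and impose on the aggregate $y=(y_0,y',y'')$ the linking constraints
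$$y_0=r,\qquad y'=\sum_jt^j,\qquad\ell(y'')=r\beta. \tag{11}$$

**Observation 3** *With these data,* [M] *is feasible if and only if $T$ contains a candidate of every type.*

Indeed, the first equation requires exactly $r$ nonzero columns, counted with multiplicity. By Lemma 5, the second then requires one of each type. By the third, the number of decoys used is a multiple of $q>r$, hence zero. Conversely, one candidate of each type and $R-r$ zero columns satisfy (11).

Say that an oracle call *exposes* a candidate if the candidate satisfies the bounds of the call and has a strictly smaller objective value than every point of $X_0$ that satisfies them. This notion does not depend on $T$. To bound the number of exposed candidates we use Olson's theorem [16]: given more than $2\sqrt q$ distinct nonzero residues modulo a prime $q$, every residue is the sum of a subset of them.

**Lemma 6** *A call exposes at most $Z=r(nq)^{2\sqrt q}$ candidates, and $\log Z=o(B)$.*

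*Proof* We may assume that the bounds of the call lie within $\Omega$. Let $\xi^0$ be a corner of the range of the last $n'$ components that minimizes their part of the objective. Suppose that $(1,t^j,\xi)$ is exposed. If $\xi'$ is an integer vector lying componentwise between $\xi^0$ and $\xi$, then $(1,t^j,\xi')$ satisfies the bounds and has no greater objective value. It is therefore not a decoy. So the values $\ell(\xi')$ miss a residue modulo $q$.

It follows that $|\xi_i-\xi_i^0|<q$ for every $i$, since otherwise changing component $i$ alone would produce all residues. It also follows that $\xi$ differs from $\xi^0$ in at most $2\sqrt q$ components. Indeed, a unit move from $\xi^0$ towards $\xi$ in component $i$ changes $\ell$ by $i$ or $-i$. These residues are distinct and nonzero because $q>2n$, so Olson's theorem applies.

Since $\xi^0$ is a corner, the direction of each move is determined. There are thus at most $(1+n'q)^{\lfloor2\sqrt q\rfloor}\le(nq)^{2\sqrt q}$ exposed candidates of each type. Finally $q=O(B\log B)$ by Observation 1, so $\log Z=O(\sqrt B\log^{3/2}B)$. □

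*Proof of Proposition 5* Fix a total order on $\Omega$ in which $X_0$ comes first, and let every oracle return the first optimal point in this order. Then a call never returns a candidate that it does not expose. Also, deleting from $X$ points other than the answer to a call leaves that answer unchanged.

Call a set $p$ consisting of one candidate of each type a *selection*. There are $|Y|^r$ selections. Run the scheme on $X_0\cup p$, and consider the calls on the path to the first reported solution, up to that report.

Every element of $p$ is returned by one of these calls. Otherwise we could delete it without changing any answer on the path. By locality, the scheme would then report the same solution for an instance that is infeasible by Observation 3.

Among these calls, let the *critical call* be the first after which all elements of $p$ have been returned. Let $j(p)$ be the type that it returns. Let $S(p)$ be the set of candidates exposed by the earlier calls on the path, so that $|S(p)|\le QZ$. Choose a type $j$ such that $j(p)=j$ for at least $|Y|^r/r$ selections, and consider only those selections. Write $p^-$ for $p$ without its element of type $j$.

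Form $T$ by including each candidate of type other than $j$ independently with probability $\delta=1/(2QZ)$. The instance $X_0\cup T$ is always infeasible. Say that $T$ *captures* $p$ if
$$p^-\subseteq T\qquad\text{and}\qquad T\cap S(p)\subseteq p^- .$$
These two events are independent, so $p$ is captured with probability at least $\delta^{r-1}(1-\delta QZ)=\delta^{r-1}/2$. Fix a set $T$ that captures at least $|Y|^r\delta^{r-1}/(2r)$ selections.

Let $p$ be captured, and take a call that precedes its critical call. The answer for $X_0\cup p$ equals the answer for $X_0\cup p^-$, because the element of type $j$ has not yet been returned. The answer for $X_0\cup T$ is the same, because the call exposes no element of $T\setminus p^-$. By locality and induction along the path, the tree for $X_0\cup T$ contains the same path, with the same calls and answers, up to the point where the critical call is made. Assign $p$ to a leaf at or below the node making that call.

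A leaf determines $p^-$ for every selection assigned to it: this set consists of the first $r-1$ distinct candidates returned on its path. The remaining element of $p$ is exposed by one of the at most $Q$ calls on that path. Hence each leaf receives at most $QZ$ selections, and the number of leaves is at least
$$\frac{|Y|^r\delta^{r-1}}{2rQZ}=\frac{(\delta|Y|)^r}{r}\ge\Big(\frac{|Y|}{4QZ}\Big)^r .$$
By (10) and Lemma 6, the last base is at least $2^{(1-3\varepsilon)B}$ for large $n$. □

**Observation 4** *Let $n\to\infty$, with $\log R$ bounded by a polynomial in $B$. Among correct local schemes that make polynomially many oracle calls per path, the least possible worst-case number of leaves is $2^{\Theta(\Gamma)}$. If $R=o(s)$, it is $2^{(1+o(1))BR}$.*

The scheme of this paper belongs to this class by Propositions 2–4, and gives the upper bounds. The first lower bound is Proposition 5 with $\varepsilon=\frac16$. The second follows by letting $\varepsilon$ tend to zero. The same argument shows that a scheme of this class with a bounded number of successors per node needs depth $\Omega(\Gamma)$. That depth is attained by branching with single elementary steps, if one does not insist on cutting off the fractional solution each time.

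## 10 The cutting stock special case

Consider $n$ item types with widths $\omega_i\le W$ and arbitrary integer demands. Use the subproblem
$$X=\Big\{(x_0,x)\in\{0,1\}\times\mathbb N^n:\ \sum_i\omega_ix_i\le Wx_0\Big\},$$
where $x_0$ indicates that a roll is used and is also the cost. The linking constraints express the demands, and $R$ is the total demand. Problem (1) reduces to a bounded integer knapsack problem. We may take $b=\lceil\log(1+\lfloor W/\min_i\omega_i\rfloor)\rceil$. Propositions 2–4, applied with $n+1$ variables, give the following.

**Proposition 6** *The pattern formulation of cutting stock can be solved by branch-and-price with a tree of depth $O(n^2b(b+\log n))$ and with $2^{O(n^2b(b+\log n))}$ leaves. Each pricing round solves $O(n(b+\log n))$ bounded knapsack problems. None of these bounds depends on the demands.*

Polynomial depth therefore does not require the change of formulation considered in [20, Sect. 12].

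## Conclusion

For bounded pure integer subproblems, the depth of the branch-and-price tree, its number of leaves and the number of pricing problems can all be bounded independently of the number of identical subsystems, while the root oracle remains in use. The scheme achieves this by locating the columns before counting them and by retaining only the solutions needed for optimality. For local schemes with polynomially many oracle calls per path, its exponent has the best possible order.

The results are worst-case guarantees, and the scheme has not been tested computationally. The analysis does not cover continuous subproblem variables. The lower bound leaves a constant factor in the exponent open when $R$ is large, and it does not apply to schemes that share oracle answers between branches.
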